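# THE ERROR IN ESTIMATING THE MEAN OF A REGRESSION TYPE FUNCTION

Claude

*Autonomous unpublished manuscript*

Given $X_i=x$, let $Y_i$ have law $P_{\theta(x)}$, where $\theta$ is $q$-smooth on $[0,1]^d$ and the information between $P_s$ and $P_t$ is of order $|s-t|^K$, $0<K<2$. We ask whether $K$, which determines the $L_r$ error in estimating $\theta$, also determines the error in estimating $\int\theta$. With the best design it does, and the rate is $n^{-(q+d/2)/(Kq+d)}$. With independent or nonrandom measurements it does not: for some families the mean has the same error exponent as the whole function. For translation families the uniform design always attains the faster exponent, and for the classical singular densities it attains the exact rate.

*Key words and phrases.* Nonregular regression, linear functional, minimax risk, Kullback information, Hellinger distance, design.

## 1. Introduction

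In a regression type problem we observe $(X_1,Y_1),\dots,(X_n,Y_n)$. Given the measurements $X_i\in[0,1]^d$, the responses are independent with laws $P_{\theta(X_i)}$. The family $\{P_t\}$ is known, and $\theta$ is an unknown $q$-smooth function. Yatracos (1988) showed that when the Kullback information between $P_s$ and $P_t$ is at most $C|s-t|^K$, the $L_r$ minimax risk is at least of order
$$\delta_n=n^{-q/(Kq+d)}.$$
His bound holds for random and nonrandom measurements alike. He concluded that the local behavior of the information is what matters, whatever the role of $\theta(x)$ in the conditional density.

We examine this conclusion for the mean $T(\theta)=\int\theta(x)\,dx$ in the nonregular case $K<2$. There are about $n^{d/(Kq+d)}$ local errors, each of size $\delta_n$. If they can be made to average out, the error will be
$$r_n=n^{-(q+d/2)/(Kq+d)},$$
which is $o(n^{-1/2})$ for every $q>0$. The obstacle is that the local estimators also have a bias of size $\delta_n$.

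We show that no design does better than $r_n$ (Theorem 1), and that one design with randomly placed replicates attains $r_n$ for all families with exponent $K$ (Theorem 2). The dependence among its measurements is essential. For every $K$ there is a family for which all designs with independent or nonrandom measurements have risk at least $\delta_nn^{-o(1)}$ (Theorem 3). For $K=q=1$ and $d=2$, the two exponents are $2/3$ and $1/3$. This cannot happen when $\theta(x)$ is a location parameter. The uniform design then gives $r_nn^{o(1)}$, with no further condition on the error density (Theorem 4). It gives exactly $r_n$ for jumps, poles, zeros and cusps (Theorem 5). So, for the mean, both the design and the role of the parameter affect the exponent.

For upper bounds on the error in estimating $\theta$ itself, see Yatracos (1989), Jirak, Meister and Reiß (2014) and Baraud, Birgé and Sart (2017). The closest work on the mean concerns boundaries, where $K=1$. Korostelev and Tsybakov (1993) and Gayraud (1997) found the rate $n^{-(q+1/2)/(q+1)}$ for the area of an image or of a support. Reiß and Selk (2017) obtained it, for $d=1$ and $q\le1$, in a Poisson boundary model and for design averages in regression with one-sided errors. Their martingale method uses the jump at the endpoint, and needs $q>1/2$ when the errors are not exponential. We know of no corresponding result for the other $K<2$. For regular Gaussian observations, Lepski, Nemirovski and Spokoiny (1999) showed that $\int|\theta|$ is almost as hard to estimate as $\theta$.

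Theorem 1 follows the Bayes argument used in boundary models. Theorem 2 combines a control variate with the multilevel Monte Carlo method of Heinrich (1998) and Giles (2008). The main new work is in the other three theorems. Theorem 3 uses two priors with matching moments, as Lepski, Nemirovski and Spokoiny do. Here, however, $t\mapsto P_t$ is rough everywhere, and the moments must match along the entire graph of a smooth function. We achieve this with a curve like those of Assouad (1983) that is additive in the digits of $t$. Theorem 4 uses a duality for nearly unbiased estimation, which goes back to Barankin (1949), together with the maximal term of a power series [see Hayman (1974)]. Theorem 5 combines deconvolution with a telescoping identity.

## 2. Notation. Tools. The results

Write $q=p+\alpha$, with $p\geq0$ an integer and $0<\alpha\le1$. Let $\Theta$ consist of the functions $\theta:[0,1]^d\to[-1,1]$ whose partial derivatives of orders $1,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are $\alpha$-Hölder with constant $L$.

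DEFINITION. Let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The family $\{P_t\}$ has *exponent* $K$ if, for positive constants $c_0,C_0$,
$$c_0|s-t|^K\le h^2(P_s,P_t)\le C_0|s-t|^K,\qquad s,t\in[-1,1].\tag{1}$$

The Kullback information is at least $2h^2$, so Yatracos's condition implies the upper bound. Using $h$ also admits uniform and exponential errors, for which the Kullback information can be infinite. Throughout, (1) holds with $0<K<2$.

DEFINITION. A *design* $\pi$ is a joint law of $(X_1,\dots,X_n)$ not depending on $\theta$. It is *independent* if the $X_i$ are independent, which includes all nonrandom designs. It is *uniform* if they are i.i.d. uniform on $[0,1]^d$. Its minimax risk is
$$R_n(\pi)=\inf_{\hat T}\sup_{\theta\in\Theta}E_\theta|\hat T-T(\theta)|.$$

The letters $c,C$ denote positive constants that do not depend on $n$, $\theta$ or the design, and $n$ is taken large. Put $b_n=1/\lceil n^{1/(Kq+d)}\rceil$ and $D_n=b_n^{-d}$. Then
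$$\delta_n\asymp b_n^q,\qquad n\delta_n^K\asymp D_n,\qquad r_n^2=\delta_n^{2-K}/n\asymp\delta_n^2/D_n.\tag{2}$$

For positive integers $1/b$ and $J$, divide $[0,1]^d$ into cubes $I$ of side $b$. In each $I$ take $J+1$ concentric cubes, with sides decreasing arithmetically from $b$ to $b/2$. For $1\le l\le J$, let $\phi_{I,l}$ be a $C^\infty$ function with values in $[0,1]$ that vanishes outside the $l$th cube and equals 1 on the next. Choose these functions to be the same in each $I$ up to translation, with derivatives of order $j\le p+1$ bounded by $C(J/b)^j$. If $\phi_{I,l}(x)>0$, then $\phi_{I,l'}(x)=1$ for all $l'<l$.

We will check membership in $\Theta$ by the following consequence of the mean value theorem. There is $c_*>0$ such that $t+\phi\in\Theta$ whenever $|t|\le1/2$ and, for some $0<\ell\le1$,
$$\text{the derivatives of }\phi\text{ of order }j\text{ are bounded by }c_*\ell^{\,q-j},\qquad0\le j\le p+1.\tag{3}$$

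LE CAM–BIRGÉ LEMMA [Le Cam (1986), Birgé (2006)]. *Let $\mathcal Q$ be a finite set of probability measures. There is an estimator $\hat Q\in\mathcal Q$, based on $m$ i.i.d. observations with arbitrary law $P$, such that for $Q_0\in\mathcal Q$ and $z>4h(P,Q_0)$,*
$$P[h(\hat Q,Q_0)\ge z]\le\sum_{Q\in\mathcal Q:\,h(Q,Q_0)\ge z}\exp\{-cm\,h^2(Q,Q_0)\},$$
*where $c$ is universal.*

The estimator performs the robust test between Hellinger balls for each pair of candidates. It selects a candidate whose largest distance to one that beats it is smallest.

PROPOSITION 1. (i) *There is an estimator $\hat t_m$, based on $m$ observations from $P_t$, with $E(\hat t_m-t)^2\le Cm^{-2/K}$ for all $t\in[-1,1]$.*

(ii) *From $\lfloor n/2\rfloor$ observations with the uniform design one can construct $\tilde\theta$, a polynomial of degree at most $p$ on each cube $I$ of side $b_n$, such that*
$$Z_I:=1+\delta_n^{-1}\sup_I|\tilde\theta-\theta|\quad\text{satisfies}\quad P_\theta[Z_I>z]\le C\exp(-cz^K).$$

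PROOF. Suppose the candidates $Q_v$ are indexed by finitely many integer vectors of fixed dimension. Suppose also that $mh^2(Q_v,Q_w)\asymp|v-w|^K$, and that $mh^2(P,Q_{v_0})\le C$ for some $v_0$. For large $z$ the lemma gives
$$P[|\hat v-v_0|\ge z]\le\sum_{|v-v_0|\ge cz}e^{-c|v-v_0|^K}\le Ce^{-cz^K}.$$
For (i), use the grid of mesh $m^{-1/K}$ in $[-1,1]$.

For (ii), fix $I$ with center $x_I$, and replace each observation with $X_i\notin I$ by a dummy symbol. The squared Hellinger distance between the laws of one observation under $\theta_1$ and $\theta_2$ is then of order $\int_I|\theta_1-\theta_2|^K$. As candidates take the polynomials
$$\delta_n\sum_{|j|\le p}v_j\big((x-x_I)/b_n\big)^j,\qquad v_j\in\mathbb Z,$$
that map $I$ into $[-1,1]$. By homogeneity, compactness and (2), $nh^2(Q_v,Q_w)\asymp|v-w|^K$. Multiplying the Taylor polynomial of $\theta$ by $1-C\delta_n$ and rounding its coefficients gives a candidate $v_0$ within $O(\delta_n)$ of $\theta$ on $I$. Hence $nh^2(P,Q_{v_0})\le C$. □

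In particular, the uniform design attains the $L_r$ rate $\delta_n$ for every family and every $r<\infty$. It therefore always has $R_n\le C\delta_n$.

THEOREM 1. *For every family with exponent $K$ and every design, $R_n(\pi)\ge cr_n$.*

PROOF. Take $b=b_n$, $D=D_n$ and $J=1$. Let $\theta=a\sum_I\xi_I\phi_{I,1}$, where the $\xi_I$ are independent and uniform on $\{0,1\}$. Choose $a=c\delta_n$ with $c$ so small that (3) holds and $nC_0a^K\le D/2$.

Given the data, the $\xi_I$ are independent Bernoulli variables, say with parameters $p_I$. Let $N_I$ be the number of measurements in $I$. Since Hellinger affinities multiply,
$$E\big[\sqrt{p_I(1-p_I)}\,\big|\,X_1,\dots,X_n\big]\ge\tfrac12(1-N_IC_0a^K).$$
Thus $E\sum_I\sqrt{p_I(1-p_I)}\ge D/4$, and the Cauchy–Schwarz inequality gives $E\sum_Ip_I(1-p_I)\ge D/16$.

Let $\xi'$ be a second, conditionally independent draw from the posterior, and let $N=\#\{I:\xi_I\ne\xi_I'\}$. Then $EN\ge D/8$. Given the data and the set where $\xi$ and $\xi'$ differ, the nonzero differences are independent symmetric signs. Since $\int\phi_{I,1}\ge2^{-d}/D$, Khinchine's inequality gives, for any $\hat T$,
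$$2E|\hat T-T(\theta)|\ge\frac{a}{2^dD}E\Big|\sum_I(\xi_I-\xi_I')\Big|\ge\frac{ca}{D}E\sqrt N\ge\frac{ca}{D^{3/2}}EN\ge cr_n.\qquad\square$$

THEOREM 2. *There is a design $\pi$, depending only on $n,K,q,d$, such that $R_n(\pi)\le Cr_n$ for every family with exponent $K$. Hence $\inf_\pi R_n(\pi)\asymp r_n$.*

PROOF. It is enough to attain $Cr_n$ with $O(n)$ observations. Let $D=D_n$ and $m=\lceil\delta_n^{-K}\rceil$. In each cube of side $b_n$, take $m$ responses at every node of a regular grid of $(p+1)^d$ points. Interpolate the estimates $\hat t_m$ by a polynomial of degree at most $p$ in each variable. By Taylor's theorem and Proposition 1(i), the resulting function $\bar\theta$ satisfies $E(\bar\theta(x)-\theta(x))^2\le C\delta_n^2$ for all $x$.

Let $J=\lceil(K/2)\log_2D\rceil$ and $N_l=\lceil D2^{-l(1/2+1/K)}\rceil$. For each $l=0,\dots,J$, draw $N_l$ new independent uniform points $U$, and take $2^lm$ responses at each. At each such point compute
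$$W_0=\hat t_m-\bar\theta(U),\qquad W_l=\hat t_{2^lm}-\hat t_{2^{l-1}m}\quad(l\ge1).$$
Let $\bar W_l$ be the average at level $l$, and put $\hat T=\int\bar\theta+\sum_l\bar W_l$.

Given $\bar\theta$, the expectations telescope to $\int E_{\theta(x)}\hat t_{2^Jm}\,dx$. The bias is therefore at most $C\delta_n2^{-J/K}\le Cr_n$. Since $EW_l^2\le C\delta_n^22^{-2l/K}$, the variance is at most $C\delta_n^2D^{-1}S$, where
$$S=\sum_{l\ge0}2^{-l(1/K-1/2)}<\infty.$$
The number of observations is at most $(p+1)^dmD+mDS+2^{J+1}m=O(n)$. □

The measurements in this design are random and dependent. The next theorem shows that in general they must be.

THEOREM 3. *For every $0<K<2$ there is a family with exponent $K$, whose Kullback information is also of exact order $|s-t|^K$, such that for all $q,L,d$ and every independent design,*
$$R_n(\pi)\ge\delta_n\exp(-C\sqrt{\log n}).$$

PROOF. *The family.* Let $\Lambda:\mathbb R\to\mathbb R^2$ traverse at unit speed the boundary of a square of perimeter 1, starting at the corner $\Lambda(0)=0$. It has period 1 and is linear on $[0,1/4]$. Moreover, $|\Lambda(z)-\Lambda(z')|\ge|z-z'|/2$ when $|z-z'|\le1/2$. Define
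$$\gamma(t)=\big(5^{-jK/2}\Lambda(5^jt)\big)_{j\ge-1}\in\ell_2.$$
On $[-1,1]$ we have $|\gamma(s)-\gamma(t)|^2\asymp|s-t|^K$. For the upper bound, sum $5^{-jK}\min(1,5^j|s-t|)^2$ over $j$. For the lower bound, keep the $j$ with $1/10<5^j|s-t|\le1/2$.

For $e_i\in\{0,1\}$ and $0\le y\le1$,
$$\gamma\Big(\sum_{i=1}^{m-1}e_i5^{-i}+y5^{-m}\Big)=\sum_{i=1}^{m-1}e_i\gamma(5^{-i})+\gamma(y5^{-m}).\tag{4}$$
Indeed, in coordinate $j$ the terms with $i\le j$ disappear from both sides by periodicity. If $j\ge m$, only the last term remains. If $j<m$, the remaining arguments of $\Lambda$ add up to at most $\sum_{i>j}5^{j-i}=1/4$, and $\Lambda$ is linear there.

Let
$$\Phi(z)=z+\frac{1-\cos\pi z}{2\pi},\qquad J_k=\lceil\sqrt k\,\rceil+1,\qquad\lambda_k=5^{-k-J_k}.$$
For $k\ge1$ define $\Psi(5^{-k}+\lambda_kz)=5^{-k}+\lambda_k\Phi(z)$ on the interval $[5^{-k},3\cdot5^{-k}]$, and let $\Psi$ be the identity elsewhere. These intervals are disjoint and $\Psi$ fixes their endpoints. So $\Psi$ is a bijection of $[-1,1]$ with slopes between $1/2$ and $3/2$.

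Let $P_t$ be the law of a sequence of independent normal variables with unit variances and mean vector $\gamma(\Psi^{-1}(t))$. If two mean vectors are at distance $w$, the Kullback information is $w^2/2$ and $h^2=1-e^{-w^2/8}$. Both are therefore of order $|s-t|^K$.

*The priors.* Let $k=\lceil\log_5(1/\delta_n)+A\sqrt{\log n}\rceil$, with $A$ to be chosen. Put $J=J_k$, $\lambda=\lambda_k$, $1/b=\lfloor c5^{k/q-J}/J\rfloor$ and $D=b^{-d}$. For digits $\xi_{I,l}\in\{0,1\}$ set
$$z(x)=\sum_I\sum_{l=1}^J\xi_{I,l}5^{J-l}\phi_{I,l}(x),\qquad\theta=\Psi(5^{-k}+\lambda z)=5^{-k}+\lambda\Phi(z).$$
The derivatives of $\lambda\Phi(z)$ of order $j\le p+1$ are bounded by $C5^{-k}(5^JJ/b)^j$. So (3), with $\ell=b/(5^JJ)$, gives $\theta\in\Theta$ if $c$ is small.

Let $N_I$ be the number of measurements in $I$, and call $I$ *good* if $EN_I\le2n/D$. At least half of the cubes are good. In the others set all digits to zero. In the good cubes, independently, draw $(\xi_{I,1},\dots,\xi_{I,J})$ uniformly from the vectors with even sum. This is the first prior. The second uses odd sums.

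Under either prior, any $J-1$ digits of a good cube are independent and uniform. Hence $Ez(x)$ is the same under both. So is $E\cos\pi z(x)$, unless $y=\phi_{I,J}(x)>0$ for a good $I$. In that case
$$\cos\pi z(x)=(-1)^{\xi_{I,1}+\dots+\xi_{I,J-1}}\cos(\pi\xi_{I,J}y).$$
Its mean is $(1-\cos\pi y)/2$ under the first prior and the negative of this under the second. Since $y=1$ on a fraction $2^{-d}$ of each good cube, the prior means of $T(\theta)$ differ by some $\Delta\ge c\lambda$. The prior standard deviations are at most $C5^{-k}D^{-1/2}=o(\Delta)$.

*The distance between the mixtures.* The $X_i$ are independent, so Chernoff's bound gives $P[N_I>6n/D]\le e^{-2n/D}$ for good $I$. Since $n/D$ grows like a power of $n$, with probability $1-o(1)$ every good cube has $N_I\le6n/D$. Condition on such measurements.

By (4), the responses in a good cube have joint mean vector $v_0+\sum_{l=1}^J\xi_{I,l}v_l$, where
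$$v_l=\big(\gamma(5^{-k-l}\phi_{I,l}(X_i))\big)_{X_i\in I},\qquad|v_l|^2\le\rho^2:=C5^{-kK}n/D.$$
Subtract $v_0$ and, by sufficiency, project on the span of $v_1,\dots,v_J$. Let $\varphi$ be the centered normal density on this span with covariance $J^{-1}$ times the identity. The difference between the two mixture densities is
$$2^{1-J}\,[\varphi-\varphi(\cdot-v_1)]*\dots*[\varphi-\varphi(\cdot-v_J)].$$
Each factor has $L_1$ norm at most $\sqrt J\rho$. Summing over the cubes, the total variation distance between the two laws of the data is at most $D(\sqrt J\rho)^J+o(1)$.

For large $n$, with $C$ independent of $A$,
$$\rho^2\le5^{-A(K+d/q)\sqrt{\log n}}\,e^{C\sqrt{\log n}},\qquad J(4D)^{2/J}\le e^{C\sqrt{\log n}}.$$
Thus for $A$ large the distance is at most $1/2$.

Let $\hat T$ have maximal risk $R$, and decide for the prior whose mean is nearer to $\hat T$. An error requires either $|\hat T-T(\theta)|\ge\Delta/4$ or a deviation of $T(\theta)$ from its prior mean by at least $\Delta/4$. Adding the two error probabilities gives $1/2\le8R/\Delta+o(1)$. Hence $R\ge c\lambda$, which is the assertion. □

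From now on $\{P_t\}$ is a *translation family*: $P_t$ has Lebesgue density $f_t=f(\cdot-t)$, $t\in\mathbb R$. The upper bound in (1) then extends to all real $s,t$. We write $E_u$ and $\operatorname{Var}_u$ for moments under $P_u$, and $\hat w(\omega)=\int e^{i\omega z}w(z)\,dz$.

PROPOSITION 2. *There is a constant $C$ with the following property. Let $0<\eta<1/e$, $M=\exp(C\sqrt{\log(1/\eta)})$ and $0<\delta\le1/M$. Then some bounded function $\psi$ satisfies*
$$|E_u\psi-u|\le2\eta\delta,\qquad\operatorname{Var}_u\psi\le M\delta^{2-K},\qquad|u|\le\delta.$$

PROOF. *Step 1. At each scale there is information in a fixed band of frequencies.* For $0<\lambda\le1$ let $g_\lambda=(f_\lambda-f)/(f_\lambda+f)$, with $0/0=0$, and put
$$m_\lambda(z)=\lambda^{-K}(E_{\lambda z}g_\lambda-E_0g_\lambda),\qquad v_\lambda(z)=\lambda^{-K}E_{\lambda z}g_\lambda^2.$$
The integral $\int(f_\lambda-f)^2/(f_\lambda+f)$ lies between $2h^2(P_0,P_\lambda)$ and $4h^2(P_0,P_\lambda)$. So $m_\lambda(0)=0$, $m_\lambda(1)\ge c$ and $v_\lambda(0)\le C$. The triangle inequality in $L_2$ and the Cauchy–Schwarz inequality give
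$$\begin{aligned}\big|\sqrt{v_\lambda(z)}-\sqrt{v_\lambda(z')}\big|&\le C|z-z'|^{K/2},\\ |m_\lambda(z)-m_\lambda(z')|&\le C|z-z'|^{K/2}\big(\sqrt{v_\lambda(z)}+\sqrt{v_\lambda(z')}\big).\end{aligned}\tag{5}$$
In particular, $|m_\lambda(z)|+v_\lambda(z)\le C(1+|z|)^K$. By the Arzelà–Ascoli theorem, the pairs $(m_\lambda,v_\lambda)$ have compact closure under locally uniform convergence. Every pair $(m,v)$ in the closure satisfies the same relations.

Suppose that for one such pair, $\int wm=\int wv=0$ whenever $\hat w\in C_c^\infty(\mathbb R\setminus\{0\})$. The Fourier transforms of $m$ and $v$ are then supported at 0, so $m$ and $v$ are polynomials. They are affine because $K<2$. Since $v\ge0$, it is constant. Now (5) gives $|m(z)|\le C|z|^{K/2}$, which forces $m=0$ and contradicts $m(1)\ge c$.

By compactness, finitely many functions $w$ suffice to detect all the pairs. Each has $\int w=0$, and their transforms are supported in $\{1/B\le|\omega|\le B\}$ for some $B\geq1$. Thus for every $\lambda$ there are $w$ in this finite list and $g\in\{g_\lambda,g_\lambda^2\}$ with
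$$\Big|\int w(z)E_{\lambda z}g\,dz\Big|\ge c\lambda^K,\qquad E_{\lambda z}g^2\le C\lambda^K(1+|z|)^K.\tag{6}$$

*Step 2. Choice of the scale.* Let $\nu$ be a signed measure on $[-\delta,\delta]$ with norm 1, total mass 0 and $\tau:=\int u\,d\nu\ge\eta\delta$. Write
$$F(z)=\int e^{izu/\delta}\,\nu(du)=\sum_{k\ge1}a_kz^k,\qquad|a_k|\le1/k!,\quad|a_1|=\tau/\delta.$$
The function $\mu(s)=\max_k\{\log|a_k|+(k-1)s\}$ is convex and piecewise linear, with nonnegative integer slopes. For $s\le0$ it takes values in $[\log\eta,0]$.

Let $H=\log(8B)$ and $J=\lceil\sqrt{\log(1/\eta)}\rceil+1$, and divide $[-2HJ,0]$ into $J$ equal intervals. If the slope changed inside each of them, $\mu$ would increase by at least $HJ(J-1)>\log(1/\eta)$. So a single index $k$ attains the maximum throughout one of these intervals, say $[s_0-H,s_0+H]$.

For complex $z$ with $|\log|z|-s_0|\le\log(2B)$, it follows that $|a_jz^j|\le4^{-|j-k|}|a_kz^k|$ for all $j$. Therefore $|F(z)|\ge|a_kz^k|/3\ge|a_1z|/3$. Put $\lambda=\delta e^{-s_0}$, so that $\delta\le\lambda\le\delta e^{2HJ}\le1$ if the constant in $M$ is large. The entire function $G(\omega)=\int e^{i\omega u/\lambda}\nu(du)$ satisfies
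$$|G(\omega)|\ge c\tau/\lambda\quad\text{on the complex annulus }1/(2B)\le|\omega|\le2B.$$

Take $w,g$ from (6), and define $\kappa$ by $\hat\kappa=\hat w/G$. Cauchy's estimates bound the first four derivatives of $1/G$ by $C\lambda/\tau$ on the support of $\hat w$. Hence
$$|\kappa(z)|\le C(\lambda/\tau)(1+|z|)^{-4},\qquad\int\kappa(z-u/\lambda)\,\nu(du)=w(z).$$
Let $\psi_1(y)=\int\kappa(z)g(y+\lambda z)\,dz$. By (6), the number
$$\Gamma=\int E_u\psi_1\,\nu(du)=\int w(z)E_{\lambda z}g\,dz$$
has modulus at least $c\lambda^K$. By (6) and Minkowski's inequality, $E_u|\psi_1|^2\le C(\lambda/\tau)^2\lambda^K$ for $|u|\le\delta$. So the bounded function $\psi_\nu=\operatorname{Re}(\tau\psi_1/\Gamma)$ satisfies
$$\int E_u\psi_\nu\,\nu(du)=\tau,\qquad\sup_{|u|\le\delta}E_u\psi_\nu^2\le C\lambda^{2-K}\le M\delta^{2-K}.\tag{7}$$

*Step 3. Duality.* Let $\mathcal M\subset C[-\delta,\delta]$ consist of the functions $u\mapsto E_u\psi$ with $\psi$ bounded and $\sup_{|u|\le\delta}\operatorname{Var}_u\psi\le M\delta^{2-K}$. This set is convex and contains the constants. Suppose its uniform distance from the function $u\mapsto u$ exceeds $\eta\delta$. The Hahn–Banach theorem gives $\nu$ of norm 1 with
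$$\int u\,d\nu>\eta\delta+\sup_{m\in\mathcal M}\int m\,d\nu.$$
Taking $m$ constant shows that $\nu$ has mass 0 and that $\int u\,d\nu>\eta\delta$. Then (7) contradicts the display. □

THEOREM 4. *For every translation family with exponent $K$, the uniform design satisfies*
$$cr_n\le R_n(\pi)\le r_n\exp(C\sqrt{\log n}).$$

PROOF. The lower bound is Theorem 1. Construct $\tilde\theta$ from the first half of the sample as in Proposition 1(ii). The event
$$\mathcal E=\Big\{\max_IZ_I\le(\log n)^{2/K}\Big\}\tag{8}$$
has probability $1-o(r_n)$. Take $\psi$ from Proposition 2 with $\delta=\delta_n(\log n)^{2/K}$ and $\eta=D_n^{-1/2}$. Let $\hat T$ be $\int\tilde\theta$ plus the average of $\psi(Y_i-\tilde\theta(X_i))$ over the second half.

Given $\tilde\theta$ and $X_i=x$, the residual has law $P_u$ with $u=\theta(x)-\tilde\theta(x)$. On $\mathcal E$, the conditional bias of $\hat T$ is therefore at most $2\eta\delta$, and its conditional variance is at most $C(M\delta^{2-K}+\delta^2)/n$. Truncate $\hat T$ to $[-1,1]$ and use (2). □

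We now remove the extra factor for the usual nonregular densities. There are two losses to avoid: the factor $M$, and the logarithm in (8).

DEFINITION. The density $f$ has a *power singularity with exponent* $K$ if, near some point which we take to be 0, $f=f^\circ+f^*$, where $f^\circ$ is $C^\infty$, $f^*$ is $C^\infty$ away from 0, and
$$|(f^*)^{(j)}(y)|\le C_j|y|^{\beta-j}\quad(j\ge0),\qquad\lim_{y\to\pm0}|y|^{-\beta}f^*(y)=a_\pm,\qquad a_+e^{i\pi\beta}\ne a_-.$$
Here either $f^\circ=0$, $|\beta|<1$ and $K=\beta+1$, or else $0<\beta<1/2$ and $K=2\beta+1$.

For $\beta=0$ the condition on $a_\pm$ says that there is a jump. For $\beta\neq0$ it says only that $a_+$ and $a_-$ are not both zero.

PROPOSITION 3. *Let $f$ have a power singularity with exponent $K$. Let $N\ge4$, and let $\chi\in C_c^\infty(\mathbb R)$ be real with $\int u^j\chi(u)\,du=0$ for $0\le j<N$. There are $\epsilon,C>0$ and functions $\psi_{\chi,\lambda}$, $0<\lambda\le1$, such that for $|u|\le\epsilon$,*
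$$|E_u\psi_{\chi,\lambda}-\chi(u/\lambda)|\le C\lambda^{N-2},\qquad E_u\psi_{\chi,\lambda}^2\le C\lambda^{-K}(1+|u|/\lambda).$$

PROOF. Let $0\le\zeta\le1$ be a smooth cutoff, supported in the neighborhood of the definition and equal to 1 on $[-2\epsilon,2\epsilon]$. Put $\sigma=\widehat{\zeta f}$. We claim that for large $|\omega|$,
$$|\sigma^{(j)}(\omega)|\le C_j|\omega|^{-\beta-1-j},\qquad|\sigma(\omega)|\ge c|\omega|^{-\beta-1}.\tag{9}$$
The contribution of $f^\circ$ decreases rapidly. Split $\zeta f^*$ by a smooth dyadic partition of unity. For the piece at $|y|\asymp r$, integration by parts bounds the $j$th derivative of the transform by $C_jr^{\beta+1+j}\min(1,|r\omega|^{-j-3})$. Summing over $r$ gives the first bound.

The functions $y\mapsto|\omega|^\beta(\zeta f^*)(y/|\omega|)$ satisfy the same derivative bounds as $\zeta f^*$, uniformly in $\omega$, and converge to $a_+y_+^\beta+a_-y_-^\beta$. By dominated convergence in the same dyadic series, their transforms at $\pm1$ converge to those of the limit. Hence
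$$|\omega|^{\beta+1}|\sigma(\omega)|\to\Gamma(\beta+1)\,|a_+e^{i\pi\beta}-a_-|>0,$$
which proves (9).

Let $\tau$ be smooth, zero near 0, and equal to $1/\sigma$ outside a bounded set. By (9), $|\tau^{(j)}(\omega)|\le C_j|\omega|^{\beta+1-j}$. Define
$$\psi(y)=\psi_{\chi,\lambda}(y)=\operatorname{Re}\frac1{2\pi}\int e^{iwy/\lambda}\,\hat\chi(-w)\,\tau(w/\lambda)\,dw.$$
The Schwartz function $\hat\chi$ vanishes to order $N$ at 0. Integrating by parts $N$ times, we get
$$|\psi(y)|\le C\lambda^{-\beta-1}(1+|y|/\lambda)^{-N}.\tag{10}$$
Since $\tau\sigma=1$ outside a bounded set,
$$\int\psi(y+u)\zeta(y)f(y)\,dy=\chi(u/\lambda)+O(\lambda^N).$$
Where $\zeta(y)\ne1$ we have $|y+u|\ge\epsilon$, so $|\psi(y+u)|\le C\lambda^{N-2}$. This proves the first assertion. The second follows on integrating the square of (10), using $\zeta f\le C|y|^\beta$ in the first case of the definition and $\zeta f\le C$ in the second. □

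THEOREM 5. *Let the translation family have exponent $K$, and let $f$ have a power singularity with exponent $K$. Then, for all $q>0$ and $d\ge1$, the uniform design satisfies*
$$R_n(\pi)\asymp n^{-(q+d/2)/(Kq+d)}.$$

PROOF. Only the upper bound is needed. Construct $\tilde\theta$ from half of the sample, condition on it, and suppose that the event (8) occurs. Put $u=\theta-\tilde\theta$. Fix a cube $I$ of side $b_n$, and write $Z=Z_I$ and $\|u\|=\sup_I|u|$. The average over a cube $I'$ is denoted by $\operatorname{av}_{I'}$.

*An identity.* Divide $I$ into a fixed number $S$ of equal subcubes $I'$, so small that every polynomial $v$ of degree at most $p$ satisfies $|v|\ge\|v\|/2$ throughout one of them. This is possible by equivalence of norms. On $I$, the function $u$ is within $C\delta_n$ of such a polynomial. So there is a constant $A$ such that, for $\lambda\ge\delta_n$,
$$\|u\|>A\lambda\quad\text{implies}\quad|u|>2\lambda\text{ throughout some }I'.\tag{11}$$

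Choose $\chi\in C_c^\infty(-2,2)$ equal to 1 on $[-1,1]$, with vanishing moments of orders $0,\dots,N$. The moments can be adjusted by changing $\chi$ on $(1,2)$. Proposition 3 then applies to both $\chi(z)$ and $z\chi(z)$. Let $j=\lceil4/K\rceil$ and $\lambda_k=2^k\delta_n$, and let $k_*$ be the least $k$ with $2^k\ge(\log n)^{2/K}$. Fix $N$ so large that $\lambda_{k_*}^{N-2}=o(r_n)$. Define
$$F_k=\operatorname{av}_I\big[u\,\chi(u/(A\lambda_k))\big],\qquad G_k=1-\prod_{I'}\operatorname{av}_{I'}\chi(u/\lambda_k).$$
If $\|u\|\le A\lambda_k$, then $F_k=F_{k+1}=\operatorname{av}_Iu$. Otherwise $G_k=1$ by (11). In both cases $G_k^j(F_{k+1}-F_k)=F_{k+1}-F_k$, and so
$$\operatorname{av}_Iu=F_0+\sum_{k=0}^{k_*-1}G_k^{\,j}\,(F_{k+1}-F_k).\tag{12}$$
The factors $G_k^j$ will suppress the noise from the large scales. Indeed, $G_k$ is bounded and vanishes when $\|u\|\le\lambda_k$, so
$$|G_k|\le C(2^{-k}Z)^{K/2}.\tag{13}$$

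*The estimator.* From the remaining observations form $jS+1$ samples with independent Poisson sizes of mean $n'=n/(4jS+4)$. There are enough observations except with probability $e^{-cn}$. As the final estimate will be truncated to $[-1,1]$, we may ignore this event.

An average $\operatorname{av}_{I'}\chi(u/\lambda_k)$ is estimated from one of these samples by
$$\frac1{n'\operatorname{vol}(I')}\sum_{X_i\in I'}\psi_{\chi,\lambda_k}(Y_i-\tilde\theta(X_i)).$$
The average $F_k/(A\lambda_k)$ is estimated in the same way, using the cube $I$, the function $z\chi(z)$ and the scale $A\lambda_k$. By Proposition 3 and (2), each of these estimates has bias $O(\lambda_k^{N-2})$ and variance at most
$$C\lambda_k^{-K}Z/(nb_n^d)\le C2^{-kK}Z.$$

Substitute the estimates in (12), and call the result $\hat U_I$. In doing so, use one sample for all the $F_k$, and a separate sample for each of the $jS$ averages occurring in the $j$ copies of $G_k$. The factors in each product are then independent. Hence $E\hat U_I$ is the right side of (12) evaluated at the means of the estimates, and
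$$|E\hat U_I-\operatorname{av}_Iu|\le C\lambda_{k_*}^{N-2}=o(r_n).$$

Let $\|\cdot\|_2$ denote the conditional $L_2$ norm. Each estimated average has norm at most $CZ^{1/2}$, and its error has norm at most $C2^{-kK/2}Z^{1/2}$. Replacing the $S$ factors in $G_k$ one at a time and using (13), we obtain
$$\|\hat G_k\|_2\le C2^{-kK/2}Z^S,\qquad\|\hat F_k\|_2\le C2^k\delta_nZ^{1/2}.$$
By independence, and since $jK\ge4$,
$$\|\hat U_I\|_2\le C\delta_nZ^{jS+1}\sum_{k\ge0}2^{k(1-jK/2)}\le C\delta_nZ^{jS+1}.$$

Because the sample sizes are Poisson, the $\hat U_I$ are conditionally independent. On $\mathcal E$, the conditional mean squared error of
$$\hat T=\int\tilde\theta+D_n^{-1}\sum_I\hat U_I$$
is therefore at most $o(r_n^2)+C\delta_n^2D_n^{-2}\sum_IZ_I^{2jS+2}$. By Proposition 1(ii) and (2), this has expectation $O(r_n^2)$. After truncation, the complement of $\mathcal E$ adds $o(r_n)$ to the risk. □

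EXAMPLE 1. Theorem 5 covers the following error densities:

- gamma and Weibull densities with shape $K<2$;
- beta densities whose smaller parameter is $K<2$;
- uniform and exponential densities, with $K=1$;
- densities proportional to $\exp(-|y|^\beta)$, $0<\beta<1/2$, with $K=2\beta+1$.

For condition (1) in these cases, see Ibragimov and Khas'minskii (1981), Chapters V and VI. With gamma errors of shape $1/2$, for instance, a Lipschitz function on $[0,1]$ is estimated at the rate $n^{-2/3}$, and its mean at the rate $n^{-1}$.

EXAMPLE 2. Let $f(y)$ be proportional to $e^{-y^2}\big(1+c\sum_{j\ge1}2^{-jK/2}\cos2^jy\big)$, with $c$ small. The second factor is $K/2$-Hölder and bounded away from zero, which gives the upper bound in (1). The lower bound follows from $|\hat f(2^j)|\asymp2^{-jK/2}$ for large $j$, together with $|e^{i\omega t}-1|\,|\hat f(\omega)|\le Ch(P_0,P_t)$. This density has no isolated singularity, but Theorem 4 applies.

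REMARK 1. Theorem 1 remains true when each $X_i$ may depend on the earlier observations. The posterior is still a product measure, and each observation decreases the expectation of $\sum_I\sqrt{p_I(1-p_I)}$ by at most $C_0a^K/2$. So the design of Theorem 2 is rate optimal among sequential designs as well.

REMARK 2. Theorems 2 and 5 give the exact order of the risk. Theorems 3 and 4 determine only its exponent under the uniform design. We do not know whether the factor $\exp(C\sqrt{\log n})$ in Theorem 4 can be removed for every error density.
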